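# Approximation Thresholds for Robust Discrete Optimization Under Correlated Ellipsoidal Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

We study robust discrete optimization under ellipsoidal uncertainty when the nominal costs are nonnegative and the eigenvalues of the correlation matrix lie in a fixed interval $[a,b]$, with $0<a<1<b$. Unless P = NP, the threshold of polynomial time approximability is exactly $\sqrt{b/a}$ for shortest path and assignment, and exactly $1/\sqrt a$ for spanning trees in multigraphs. In particular, arbitrarily weak correlation rules out an approximation scheme for these problems. The ratio $(1+\epsilon)/\sqrt a$ is achieved on every matroid by a deterministic greedy algorithm that needs no bound on the largest eigenvalue. For uncorrelated data with nonnegative nominal costs, $n$ variables and $1/n\le\epsilon\le1$, we show that $\Theta(\epsilon^{-1/2}+\log\log n)$ calls to a nominal solver are necessary and sufficient for a deterministic black-box $(1+\epsilon)$-approximation.

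## 1 Introduction

Protecting a linear objective against an ellipsoid of cost vectors amounts to minimizing its mean plus a multiple of its standard deviation. Bertsimas and Sim [2] prove that, with correlated costs, this is NP-hard for shortest path, assignment and spanning tree. Their reduction starts from the two-scenario problems of Kouvelis and Yu [9]. It produces a covariance matrix of rank one and gives no constant approximation gap. Rostami et al. [12] prove that the related convex quadratic shortest path problem is APX-hard. Buchheim and Kurtz [4] survey the area.

On the positive side, Guruswami and Sinop [7] minimize a positive semidefinite quadratic form when one item is chosen from each of several classes. They obtain the ratio $(1+\epsilon)/\min\{1,\lambda_k\}$ in polynomial time for fixed $k$ and $\epsilon$, where $\lambda_k$ is the $k$th smallest eigenvalue of the normalized matrix. For uncorrelated costs, Bertsimas and Sim [2] reach additive error $\epsilon$ with $O((nd_{\max})^{1/4}\epsilon^{-1/2})$ nominal problems, where $d_{\max}$ is the largest variance. Nikolova [11] gives a fully polynomial approximation scheme for uncorrelated costs with nonnegative means.

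Between uncorrelated and perfectly correlated data, we know of no matching upper and lower bounds for these problems. We supply them here. Suppose that the nominal costs are nonnegative and that the correlation matrix has its eigenvalues in $[a,b]$, where $0<a<1<b$. Our results are the following.

(a) We strengthen the hardness theorem of [2] to optimal inapproximability for three of its problems. Every constant ratio below $\sqrt{b/a}$ is NP-hard for shortest path and assignment, and so is every constant ratio below $1/\sqrt a$ for spanning trees in multigraphs. The first bound is matched, up to a factor $1+\epsilon$, by ignoring the correlations.

(b) For every matroid we achieve the ratio $(1+\epsilon)/\sqrt a$, however large $b$ is. This extends the case $k=1$ of [7] to all matroids and to the robust objective. The algorithm is deterministic, and its analysis uses the log-concavity theorem of Anari, Oveis Gharan and Vinzant [1].

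(c) For uncorrelated data we reach relative error $\epsilon$ with $O(\epsilon^{-1/2}+\log\log n)$ nominal problems, regardless of the magnitude of the data. For $1/n\le\epsilon\le1$, both terms are necessary for deterministic algorithms that see the feasible set only through a nominal solver.

**Structure of the paper.** Section 2 states the main theorem and proves its lower bounds. Section 3 develops a structural result for matroids, which Section 4 turns into an algorithm. Section 5 treats general feasible sets and the number of nominal problems. Section 6 concludes.

## 2 Formulation and Hardness of Approximation

Given a nonempty set $X\subseteq\{0,1\}^n$, the nominal problem is to minimize a linear function over $X$. The robust problem is

$$G^*=\min_{x\in X}F(x),\qquad F(x)=c'x+\sqrt{x'\Sigma x},\tag{1}$$

where the data are rational and $\Sigma$ is positive semidefinite. We have absorbed the radius of the ellipsoid into $\Sigma$, which does not affect correlations. Let $d$ be the diagonal of $\Sigma$ and let $D=\operatorname{diag}(d)$. We consider the condition

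$$aD\preceq\Sigma\preceq bD.\tag{2}$$

It says that the correlation matrix of the coefficients with positive variance has its eigenvalues in $[a,b]$. An algorithm has *ratio* $\rho\ge1$ if it always returns $x\in X$ with $F(x)\le\rho G^*$. Matroids are given by independence oracles, and sets are identified with their incidence vectors. We write $\mathbf 1$ for the vector of ones and $[q]=\{1,\dots,q\}$.

**Theorem 1** *Fix rationals $0<a<1<b$, and consider Problem (1) with $c\ge0$ under condition (2).*

**(a)** *If the nominal problem is polynomially solvable for nonnegative costs, then the ratio $(1+\epsilon)\sqrt{b/a}$ is achievable. For shortest path and assignment, every constant ratio below $\sqrt{b/a}$ is NP-hard.*

**(b)** *If $X$ is the set of bases of a matroid, then the ratio $(1+\epsilon)/\sqrt a$ is achievable. For minimum spanning tree with parallel edges allowed, every constant ratio below $1/\sqrt a$ is NP-hard.*

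**(c)** *If the upper bound in (2) is dropped, the algorithmic statement in (b) remains true, and the hardness statement also holds for uniform matroids.*

*The algorithms are deterministic and run in time polynomial in the input size and $1/\epsilon$, for $0<\epsilon\le1$.*

The algorithmic statements are Corollaries 1 and 2 below. For the lower bounds we use Smooth Label Cover. An instance consists of a regular graph $(V,E)$ and a map $\pi_{ev}:[q]\to[q_0]$ for each edge $e$ and each of its endpoints $v$. A labeling gives each vertex a label in $[q]$. It satisfies $e=uv$ if the labels of $u$ and $v$ have the same image under $\pi_{eu}$ and $\pi_{ev}$.

The following result is due to Guruswami et al. [6]; we use the form in [3, Theorem 2.1]. For every $\zeta>0$ there is an integer $\tau$ such that, for every $\gamma>0$ and suitable constants $q,q_0$, it is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies fewer than $\zeta|E|$ edges. This holds for instances with three properties:

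1. For every vertex $v$ and labels $i\ne j$, at most a fraction $\gamma$ of the edges $e$ at $v$ have $\pi_{ev}(i)=\pi_{ev}(j)$.
2. Every preimage $\pi_{ev}^{-1}(j)$ has at most $\tau$ elements.
3. Every set of $\delta|V|$ vertices spans at least $\delta^2|E|/2$ edges.

We first turn this into a statement about projection matrices. The subspace and the decoding argument in the next proof come from [6, 3]. For $\xi\in\{0,1\}^{V\times[q]}$ put $s_v=\sum_i\xi_{vi}$. Labelings are the vectors with $s_v=1$ for all $v$.

**Proposition 1** *For every $\eta>0$ there is a constant $q$ with the following property. Given a set $V$ of size $m$ and a rational orthogonal projection $\Pi$ on $\mathbb R^{V\times[q]}$, it is NP-hard to distinguish between:*

*Yes: some labeling $\xi$ satisfies $\Pi\xi=\xi$.*

*No: every $\xi\in\{0,1\}^{V\times[q]}$ satisfies $\xi'\Pi\xi\le\eta\,(m+\sum_vs_v^2)$.*

**Proof :** Choose $\beta\in(0,1)$ with $2\beta^2+\sqrt{2\beta}\le\eta$. Set $\zeta=\beta^8/64$, take the corresponding $\tau$, and set $M=16\tau^2/\beta^3$ and $\gamma=\beta^2/(4M^2)$. Let $H$ be the space of vectors $z$ satisfying

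$$\sum_{i\in\pi_{eu}^{-1}(j)}z_{ui}=\sum_{i\in\pi_{ev}^{-1}(j)}z_{vi}\qquad\forall\, e=uv\in E,\ j\in[q_0].\tag{3}$$

The projection $\Pi$ onto $H$ is rational and computable in polynomial time. A labeling that satisfies all edges lies in $H$, which gives the Yes case.

Now assume that every labeling satisfies fewer than $\zeta|E|$ edges. Take $z\in H$ with $\|z\|^2=m$, and let $W=\{v:\|z_v\|_\infty\ge\beta\}$. We claim that $|W|\le2\beta m$.

Suppose not. At most $\beta m$ vertices have $\|z_v\|^2>1/\beta$, so $W_0=\{v\in W:\|z_v\|^2\le1/\beta\}$ has at least $\beta m$ vertices. It therefore spans at least $\beta^2|E|/2$ edges. For $v\in W_0$ define

$$K_v=\{i:|z_{vi}|\ge\beta/2\},\qquad L_v=\{i:|z_{vi}|\ge\beta/(4\tau)\}.$$

Then $1\le|K_v|\le4/\beta^3$ and $|L_v|\le M$. The map $\pi_{ev}$ fails to be injective on $L_v$ for at most a fraction $\gamma M^2/2$ of the edges at $v$. Discarding all such edges removes at most $\gamma M^2|E|=\beta^2|E|/4$ edges, so at least $\beta^2|E|/4$ edges inside $W_0$ remain.

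Let $e=uv$ be one of them. Choose $i$ with $|z_{ui}|\ge\beta$, and consider (3) with $j=\pi_{eu}(i)$. The other indices on the left lie outside $L_u$, so the left side has absolute value at least $3\beta/4$. On the right, the indices outside $L_v$ contribute at most $\beta/4$ in absolute value, and at most one index lies in $L_v$. Such an index must therefore exist and belong to $K_v$. Thus some pair of labels in $K_u\times K_v$ satisfies $e$.

Label each $v\in W_0$ independently and uniformly from $K_v$, and label the other vertices arbitrarily. The expected number of satisfied edges is at least $(\beta^6/16)(\beta^2|E|/4)=\zeta|E|$. This contradiction proves the claim.

Finally, let $\xi$ be binary with $\Pi\xi\ne0$, and put $S=\sum_vs_v^2$. Apply the claim to $z=\sqrt m\,\Pi\xi/\|\Pi\xi\|$. By the Cauchy–Schwarz inequality,

$$\sqrt m\,\|\Pi\xi\|=\xi'z\le\beta\sum_vs_v+\Big(m\sum_{v\in W}s_v\Big)^{1/2}\le\beta\sqrt{mS}+\sqrt m\,(2\beta mS)^{1/4}.$$

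Hence $\xi'\Pi\xi\le2\beta^2S+2\sqrt{2\beta mS}\le\eta(m+S)$. ■

**Proof of the lower bounds in Theorem 1 :** Take a rational $0<\eta<\min\{1-a,b-1\}$ and an instance of Proposition 1. Put $T=\lceil b/\eta\rceil$, $r=mT$ and $\alpha=a+\eta$. The ground set is $V\times[q]\times[T]$, and $c=0$. For a parameter $\omega\in\{1,b-\eta\}$, define

$$A=\big((\omega-1)I-(\omega-\alpha)\Pi\big)\otimes\frac{\mathbf 1\mathbf 1'}{T},\qquad \Sigma=I+A-\Delta,$$

where $\Delta$ is the diagonal part of $A$.

The eigenvalues of $A$ lie in $\{\alpha-1,0,\omega-1\}$. Its entries have absolute value at most $b/T\le\eta$, because the first factor has norm at most $b$. Thus $\Sigma$ has unit diagonal and eigenvalues in $[\alpha-\eta,\omega+\eta]\subseteq[a,b]$, so (2) holds. Moreover, every binary $x$ with $r$ ones satisfies

$$|x'\Sigma x-r-x'Ax|\le\eta r.\tag{4}$$

In the Yes case, the vector $x=\xi\otimes\mathbf 1$ has $x'Ax=(\alpha-1)r$, and so

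$$x'\Sigma x\le(a+2\eta)r.\tag{5}$$

This vector gives a feasible solution in each construction below. It remains to bound the optimum in the No case.

*Shortest path.* Let $\omega=b-\eta$. For each $v\in V$, join two terminals by $q$ internally disjoint directed paths, the $i$th consisting of the arcs $(v,i,1),\dots,(v,i,T)$. Connect these $m$ graphs in series. The source–sink paths are exactly the vectors $\xi\otimes\mathbf 1$ with $\xi$ a labeling. In the No case $\xi'\Pi\xi\le2\eta m$, and (4) gives

$$x'\Sigma x\ge(b-2\eta-2b\eta)r.\tag{6}$$

*Assignment.* Start from the same acyclic graph. Make a left copy of every node except the sink and a right copy of every node except the source. Each arc becomes an edge from the left copy of its tail to the right copy of its head. Join the two copies of each inner node by an edge with zero mean and variance. Perfect matchings correspond to source–sink paths with the same objective value, so (5) and (6) carry over. If a complete bipartite graph is required, give the missing edges zero variance and a prohibitive nominal cost.

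*Spanning tree.* Let $\omega=1$. Partition the ground set into the $r$ classes $\{v\}\times[q]\times\{j\}$. Let $B$ be the block diagonal matrix with a block of ones for each class. Write a binary vector as $x=(\xi^1,\dots,\xi^T)$, according to the last index. In the No case,

$$-x'Ax=\frac{1-\alpha}{T}\Big\|\sum_j\Pi\xi^j\Big\|^2\le\sum_j\|\Pi\xi^j\|^2\le\eta(r+x'Bx).\tag{7}$$

Take a path with $r$ edges, and replace each edge by the $q$ elements of one class in parallel. A spanning tree has one element in each class, so $x'Bx=r$. By (4) and (7),

$$x'\Sigma x\ge(1-3\eta)r.\tag{8}$$

*Uniform matroid.* Keep $\omega=1$, allow every binary vector with $r$ ones, and use the covariance matrix $\hat\Sigma=\Sigma+\eta(B-I)$. It has unit diagonal. Since $A\preceq0$, we have $\Delta\preceq0$ and $\Sigma\succeq\alpha I$, and hence $\hat\Sigma\succeq aI$. The added term vanishes on $\xi\otimes\mathbf 1$ for a labeling $\xi$, so (5) holds for $\hat\Sigma$. In the No case it cancels the term $\eta\,x'Bx$ in (7), so (8) holds for $\hat\Sigma$ and every feasible $x$.

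As $\eta\to0$, the quotient of the bounds (6) and (5) tends to $b/a$, and that of (8) and (5) tends to $1/a$. Taking square roots completes the proof. ■

## 3 Structural Results for Matroids

In this section and the next, $X$ is the set of bases of a matroid $\mathcal M$. Anari, Oveis Gharan and Vinzant [1, Theorem 4.2] prove that for every matroid the polynomial $g(z)=\sum_{B\text{ base}}\prod_{i\in B}z_i$ has a concave logarithm on the positive orthant. We need the following standard consequence.

**Proposition 2** *Every point $u$ of a matroid base polytope is the mean of a random base whose covariance matrix $C$ satisfies $C\preceq\operatorname{diag}(u)$.*

**Proof :** For $z>0$, draw a base $B$ with probability $\prod_{i\in B}z_i/g(z)$. Let $\mu$ and $C$ be its mean and covariance. Differentiation gives

$$\operatorname{diag}(z)\,\nabla^2\log g(z)\,\operatorname{diag}(z)=C-\operatorname{diag}(\mu),$$

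so $C\preceq\operatorname{diag}(\mu)$.

The smooth function $\theta\mapsto\log g(e^{\theta_1},\dots,e^{\theta_n})-u'\theta$ is nonnegative, because $u$ is a convex combination of bases. It therefore has points with arbitrarily small gradient. Its gradient is $\mu-u$, so a sequence of the above distributions has means converging to $u$. Any limit point of this sequence has the required properties. ■

Let $P\succeq0$ have diagonal $p$, and let $\ell\in\mathbb R^n$. For an independent set $S$, let $Q_S$ be the convex hull of the bases containing $S$, and define

$$\psi(S)=\min_{y\in Q_S}\Big\{\ell'y+y'Py+\sum_{j\notin S}p_jy_j\Big\}.\tag{9}$$

This is a convex program. Its last term is a reserve for the cost of rounding, and it vanishes when $S$ is a base. We show that the reserve always pays for one more element.

**Theorem 2** *If $S$ is independent and not a base, then there is $i\notin S$ such that $S\cup\{i\}$ is independent and $\psi(S\cup\{i\})\le\psi(S)$.*

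**Proof :** Let $y$ attain the minimum in (9), and write $y=\mathbf 1_S+u$. Then $u$ lies in the base polytope of the contraction $\mathcal M/S$, which has rank $k=\mathbf 1'u\ge1$. Let $\xi$ be the random base of $\mathcal M/S$ given by Proposition 2, extended by zeros on $S$. Let $C$ be its covariance matrix, with columns $C_i$. For $u_i>0$, define

$$y^i=\mathbf 1_S+\mathrm E[\xi\mid\xi_i=1]=y+C_i/u_i.$$

For such $i$ the set $S\cup\{i\}$ is independent and $y^i\in Q_{S\cup\{i\}}$.

Choose $i$ with probability $u_i/k$. Rows and columns of $C$ outside the support of $u$ vanish, and $C\mathbf 1=0$ because $\mathbf 1'\xi=k$ is constant. Hence $\mathrm E[y^i]=y$.

On the support of $u$, put $U=\operatorname{diag}(u)$ and $K=U^{-1/2}CU^{-1/2}$. Since $0\preceq K\preceq I$, the covariance matrix of $y^i$ on this support is

$$\frac1kCU^{-1}C=\frac1kU^{1/2}K^2U^{1/2}\preceq\frac1kU,$$

and it is zero elsewhere. As $P\succeq0$, it follows that

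$$\mathrm E[(y^i)'Py^i]\le y'Py+\frac{p'u}{k}.\tag{10}$$

On the other hand, the $i$th coordinate of $y^i$ equals one, so

$$\mathrm E\Big[\sum_{j\notin S\cup\{i\}}p_jy^i_j\Big]=\sum_{j\notin S}p_jy_j-\mathrm E[p_i]=\sum_{j\notin S}p_jy_j-\frac{p'u}{k}.\tag{11}$$

Adding (10), (11) and $\mathrm E[\ell'y^i]=\ell'y$ gives $\mathrm E[\psi(S\cup\{i\})]\le\psi(S)$. ■

**Remark:** The conclusion of Proposition 2 fails for any 0/1 polytope with two adjacent vertices that differ in $s>2$ coordinates. If $v$ is their difference and $u$ their midpoint, the only distribution with mean $u$ has $v'Cv=s^2/4$, while $v'\operatorname{diag}(u)v=s/2$. The long parallel paths in Section 2 exploit this failure.

## 4 A Greedy Type Algorithm

We combine Theorem 2 with the tangent bound

$$\sqrt w\le\frac{w}{2t}+\frac t2\qquad(w\ge0,\ t>0).\tag{12}$$

If $d=0$, Problem (1) is the nominal problem. Otherwise let $d_{\min}$ and $d_{\max}$ be the smallest and largest positive entries of $d$.

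**Algorithm 1** *Greedy selection with a variance reserve.*

**Input:** A matroid, $c$, $\Sigma$, a number $a\in[0,1]$ with $\Sigma\succeq aD$, and $\epsilon\in(0,1]$.

**Output:** A base $x_{\mathrm H}$.

**Algorithm:**

1. Set $\delta=\epsilon/3$. If some base has $d'x=0$, record a base of minimum nominal cost among these.
2. For each integer power $t$ of $1+\delta$ with $d_{\min}\le t^2\le8n^2d_{\max}$, define $\psi$ by (9) with
$$P=\frac{\Sigma-aD}{2t},\qquad\ell=c+\frac{a\,d}{2t}.$$
Start from $S=\emptyset$. While $S$ is not a base, estimate $\psi(S\cup\{i\})$ within $\delta t/(2n)$ for each independent extension, and add an element with the smallest estimate. Record the resulting base $x^t$.
3. Output a recorded base with the smallest value of $F$.

**Theorem 3** *Algorithm 1 runs in time polynomial in the input size and $1/\epsilon$. For $c$ of arbitrary sign and every base $z$,*

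$$F(x_{\mathrm H})\le c'z+(1+\epsilon)\sqrt{z'\Sigma z+(1-a)d'z}.\tag{13}$$

**Proof :** There are polynomially many values of $t$, each of polynomial encoding length. Linear functions can be minimized over $Q_S$ by the matroid greedy algorithm. The ellipsoid method [5] therefore evaluates (9) to the stated accuracy in polynomial time. Two values of $F$ can be compared exactly by repeated squaring.

If $d'z=0$, Step 1 records a base with $F(x)=c'x\le c'z$. Otherwise let $s$ be the square root in (13). Then $d_{\min}\le d'z\le s^2\le2n^2d_{\max}$, so Step 2 uses some $t\in[s,(1+\delta)s]$. Fix this $t$.

For binary $x$ we have $x'Dx=d'x$, and hence $\ell'x+x'Px=c'x+x'\Sigma x/(2t)$. The diagonal of $P$ is $(1-a)d/(2t)$. Substituting $y=z$ in (9) thus gives

$$\psi(\emptyset)\le c'z+\frac{s^2}{2t}.$$

By Theorem 2, each of the at most $n$ additions increases $\psi$ by at most $\delta t/n$. Using (12), we obtain

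$$F(x^t)\le\psi(x^t)+\frac t2\le c'z+\frac{s^2}{2t}+\frac t2+\delta t\le c'z+(1+\delta)^2s.$$

Finally, $(1+\delta)^2\le1+\epsilon$. ■

**Corollary 1** *If $c\ge0$ and $\Sigma\succeq aD$ with $0<a\le1$, then Algorithm 1 has ratio $(1+\epsilon)/\sqrt a$.*

**Proof :** Take $z$ optimal in (13) and use $a\,d'z\le z'\Sigma z$. ■

For example, consider a factor model $\Sigma=D_0+RR'$ in which the diagonal matrix $D_0$ carries at least half of each variance. For $c\ge0$ the ratio is $(1+\epsilon)\sqrt2$, with any number of factors and loadings of any sign. The largest eigenvalue of the correlation matrix may be of order $n$ in this model.

If $c\ge0$ and all correlations are nonnegative, then $d'z\le z'\Sigma z$, and (13) gives the ratio $(1+\epsilon)\sqrt{2-a}$, even for $a=0$. Makarychev and Sviridenko [10] obtain related bounds for sums of powers of nonnegative linear forms.

## 5 Approximation via Nominal Problems

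We return to an arbitrary set $X$ and first consider uncorrelated data, so that $F(x)=c'x+\sqrt{d'x}$ with $c,d\ge0$. For $t>0$, let $x(t)$ be an optimal solution of the nominal problem with costs $c+d/(2t)$, and let $h(t)$ be its value.

The next algorithm locates the scale of $G^*$ by geometric bisection, an idea used by Hassin [8] for restricted shortest paths. It then uses quadratically spaced values of $t$, as in the piecewise linear approximation of [2].

**Algorithm 2** *Scale search followed by a quadratic grid.*

**Input:** $c,d\ge0$, $\epsilon\in(0,1]$ and a nominal solver for nonnegative costs.

**Output:** A solution $x_{\mathrm H}\in X$.

**Algorithm:**

1. Choose rationals $\sigma_j\in[\sqrt{d_j},2\sqrt{d_j}]$ and compute $\bar G=\min_{x\in X}(c+\sigma)'x$. If $\bar G=0$, output the minimizer and stop.
2. Let $t_k=2^{-k}\bar G$ for $0\le k\le K=\lceil\log_2(4n)\rceil$. By bisection, find $k$ with $h(t_k)\le t_k$ and $h(t_{k+1})>t_{k+1}$. Set $L=t_{k+1}$.
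3. Output the best of the solutions $x(i^2\epsilon L/2)$, for $i=1,\dots,\lceil\sqrt{6/\epsilon}\rceil$.

**Theorem 4** *For uncorrelated data with $c\ge0$, Algorithm 2 has ratio $1+\epsilon$ and solves at most $\sqrt{6/\epsilon}+\log_2\log_2(4n)+O(1)$ nominal problems.*

**Proof :** Let $x^*$ be optimal and put $s=\sqrt{d'x^*}\le G^*$. For binary $x$ we have $\sqrt{d'x}\le\sigma'x\le2\sqrt{n\,d'x}$, so $G^*\le\bar G\le2\sqrt n\,G^*$. We may assume $\bar G>0$.

If $t\ge G^*$, then $h(t)\le c'x^*+s^2/(2t)\le G^*\le t$. If $h(t)\le t$, then (12) gives $G^*\le h(t)+t/2\le3t/2$. The test in Step 2 therefore succeeds at $t_0$ and fails at $t_K\le G^*/2$. Hence the bisection is well defined, and $L<G^*\le3L$.

The largest value of $t$ in Step 3 is at least $3L\ge s$. Take the smallest $i\ge1$ for which $t=i^2\epsilon L/2\ge s$. Then $0\le t-s\le i\epsilon L$, and

$$F(x(t))\le h(t)+\frac t2\le G^*+\frac{(t-s)^2}{2t}\le G^*+\epsilon L\le(1+\epsilon)G^*.$$

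The count of nominal problems follows from the three steps. ■

**Corollary 2** *Under (2) with $a>0$ and $c\ge0$, Algorithm 2 applied to $c$ and $bd$ has ratio $(1+\epsilon)\sqrt{b/a}$ for Problem (1).*

**Proof :** For binary $x$, condition (2) gives $F(x)\le c'x+\sqrt{b\,d'x}\le\sqrt{b/a}\,F(x)$. ■

This completes the proof of Theorem 1.

We next show that the count in Theorem 4 has the optimal order. A *black-box algorithm* knows $c$ and $d$, but learns about $X$ only by submitting arbitrary cost vectors and receiving minimizers. It must work for every nonempty $X$ and every choice among tied minimizers.

**Theorem 5** *There is a constant $\kappa>0$ such that, for $n\ge4$ and $1/n\le\epsilon\le1$, every deterministic black-box algorithm with ratio $1+\epsilon$ for uncorrelated data with $c\ge0$ makes at least $\kappa(\epsilon^{-1/2}+\log\log n)$ calls in the worst case.*

**Proof :** At least one call is always needed, so it suffices to prove each term separately when it is large. Both constructions use two blocks of coordinates. Those in $N_1$ have nominal cost one and variance zero, and those in $N_2$ have nominal cost zero. Any remaining coordinates are fixed to zero. The *type* of a solution is the pair of its cardinalities in $N_1$ and $N_2$.

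*The term $\epsilon^{-1/2}$.* Let $J=\lfloor1/(3\sqrt\epsilon)\rfloor\ge1$. Take $|N_1|=2J$ and $|N_2|=2J^2$, which together use at most $n$ coordinates. Give the elements of $N_2$ variance two.

For $0\le j\le J$, solutions of type $\theta_j=(2(J-j),2j^2)$ have value $2J$. Let $Y$ consist of all solutions of the types $(\theta_i+\theta_j)/2$ with $i\ne j$. Their values are

$$2J-i-j+\sqrt{2(i^2+j^2)}=2J+\frac{(i-j)^2}{\sqrt{2(i^2+j^2)}+i+j}\ge2J+\frac1{4J}.$$

For a submitted cost vector $w$, let $\phi(\theta)$ be the least cost of a binary vector of type $\theta$. The sum of the $k$ smallest entries of a vector is convex in $k$, so

$$\phi\big((\theta_i+\theta_j)/2\big)\le\big(\phi(\theta_i)+\phi(\theta_j)\big)/2.$$

Consequently at most one index $j$ has $\phi(\theta_j)<\min_{x\in Y}w'x$.

Suppose that the algorithm makes at most $J$ calls on $X=Y$. Then for some $j$, all answers remain valid after the solutions of type $\theta_j$ are added to $Y$. On this larger set the algorithm still returns a member of $Y$. Its ratio is at least $1+1/(8J^2)>1+\epsilon$, a contradiction.

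*The term $\log\log n$.* Let $k\ge1$ and $u_0=8^{7^k}$. Take $|N_1|=|N_2|=2^ku_0^2$, and give the elements of $N_2$ variance one. We show that $k$ calls cannot achieve a ratio below four. This suffices, since the construction fits in $n$ coordinates for some $k$ of order $\log\log n$. By adding dummy calls, assume that exactly $k$ calls are made.

An adversary maintains a list of sets, and $X$ will consist of their supersets within $N_1\cup N_2$. It also maintains a reservoir in each block, initially the whole block, and integers $(l,u)$, initially $(1,u_0)$.

When $w$ is submitted, write $u=l\Lambda^7$, where $\Lambda\ge8$ is an integer. Give element $j$ the weight $\max\{w_j,0\}$, and split each reservoir into a lighter and a heavier half. Let $\alpha$ and $\beta$ be the largest weights in the lighter halves of the first and second reservoirs. The adversary lists one new set, drawn from the lighter halves, as follows.

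- If $\alpha\ge l\Lambda^4\beta$, put $(\hat l,\hat u)=(l\Lambda,l\Lambda^2)$ and list a set of type $(l,\hat u^2)$. Its weight is at most $2\alpha l\le\alpha\hat l$.
- Otherwise, put $(\hat l,\hat u)=(l\Lambda^6,l\Lambda^7)$ and list a set of type $(\hat u,l^2)$. Its weight is at most $\beta l^2(\Lambda^{11}+1)\le\beta\hat l^2$.

The heavier halves become the reservoirs, and $(\hat l,\hat u)$ replaces $(l,u)$. Every half has at least $u_0^2$ elements, so the required sets exist.

The intervals $[l,u]$ are nested. Hence every set listed later contains at least $\hat l$ elements of the first heavier half and $\hat l^2$ elements of the second, and has weight at least $\alpha\hat l+\beta\hat l^2$. The adversary returns the lightest set listed so far, together with all elements of $N_1\cup N_2$ of negative cost. This answer remains optimal when the later sets are added.

After $k$ calls we have $u=8l$, and every listed set has $F\ge u$. The output must be feasible if the list ends here, so its value is at least $8l$. The adversary may instead list one more set, of type $(l,l^2)$, from the final reservoirs. All answers remain valid, and now $G^*\le2l$. ■

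## 6 Conclusions

For nonnegative nominal costs, the spectral interval of the correlation matrix determines the approximation threshold of three basic robust problems. For shortest path and assignment both ends of the interval matter, and ignoring correlations gives the optimal worst-case guarantee unless P = NP. For spanning trees only the lower end matters, and the corresponding guarantee extends to all matroids. For uncorrelated data and $1/n\le\epsilon\le1$, we have also determined the deterministic number of nominal calls up to a constant factor.

Our lower bound for uniform matroids lets the largest eigenvalue grow as the ratio approaches $1/\sqrt a$. We have not determined their threshold for a prescribed finite $b$.
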